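# The Exponential Price of Retention: Sharp Noise-Gain Bounds for Linear Estimators with Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directional forgetting aims to relearn changed parameters in the directions that are measured, to keep what was learned, and to avoid covariance windup. This paper determines how far these aims are compatible for estimators that are linear in the measurements, in the worst case over regressors of norm at most one. An estimator of $n$ parameters is $\eta$-retentive if, after the parameters settle, its noise-free prediction error on every regressor measured since then is at most $\eta$ times the size of the change. For fixed $n\ge2$, the least noise gain of an $\eta$-retentive linear estimator is shown to be $\exp\big((n-1+o(1))/\eta\big)$ as $\eta\to0$. It is $\exp(\Theta(n/\eta))$ uniformly over $n\ge2$ and $\eta\le1/400$, and it grows exponentially with $n$ for each fixed $\eta<1$. These last two statements hold even for a single parameter jump. The lower bounds carry over to the covariance of every proper recursive least squares algorithm whose gain is continuous in the measurements. The upper bounds are attained by a convex program. Finally, a nonlinear estimator removes the factor $n$ from the exponent.

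**Keywords:** Recursive Identification; Directional Forgetting; Covariance Windup; Fundamental Limitations; Catastrophic Forgetting

## 1 Introduction

Recursive least squares (RLS) must discount old data in order to follow changing parameters. Exponential forgetting does so uniformly and converges exponentially under persistent excitation [10]. When excitation is lost, its covariance can grow without bound, and the estimate becomes very sensitive to noise [6]. This is known as covariance windup.

The accepted remedy is to design the forgetting so that the covariance stays bounded [18, 19]. Work on windup includes variable forgetting factors [5], resetting [19], and directional forgetting [1, 2, 6, 12]. Many of these methods are unified in [14]. Lai and Bernstein [15] introduced subspace of information forgetting RLS (SIFt-RLS), which forgets only in the row space of the current regressor, and proved explicit covariance bounds that need no excitation. Their aim is to track the parameters in excited directions and to leave the estimate alone in the others.

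A covariance bound limits sensitivity to noise, but it does not show that this aim is met. A direct test is the following. Suppose that the parameters change, that a regressor is then measured, and that the system later returns to this regressor. Is the prediction accurate, whatever was measured in between? We call this property *retention*. Exponential forgetting has it without any excitation assumption, whereas SIFt-RLS does not. It is thus natural to ask whether a better design keeps the retention of exponential forgetting with a moderate covariance.

Earlier analyses do not answer this question. The tracking bounds of [8, 14] assume excitation, and the drift examples of [20] concern one algorithm. The closest work is that of Evron et al. [4], who show that the projection algorithm can forget earlier regressors almost completely. Their parameters are fixed, and in that setting ordinary RLS avoids the problem. We know of no earlier bound on the cost of retention that covers all linear estimators.

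This work gives such a bound and shows that it is sharp. Regressors have norm at most one throughout. We first construct a linear estimator with relative retention error $\eta$ and noise gain at most $ne^{n/\eta}$. We then exhibit one geometrically converging regressor sequence on which, for $n\ge2$ and $\eta\le1/400$, the gain of every $\eta$-retentive linear estimator must grow exponentially up to a time of order $n/\eta$. For fixed $n\ge2$ and $\eta\to0$, the optimal exponent is exactly $(n-1)/\eta$ to first order. Moreover, every fixed $\eta<1$ requires a gain that grows exponentially with $n$, although $\eta=1$ is achieved by never adapting.

Next, we apply these results to proper RLS algorithms with continuous gain. Retention forces their covariance to be exponentially large. If their covariance is bounded and $n\ge2$, then their worst-case error on a regressor held for $h$ steps decays no faster than $1/\ln h$. For exponential forgetting, this error decays exponentially in $h$.

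Finally, we show that the factor $n$ is a cost of linearity. A nonlinear estimator attains gain $\exp(O(1/\eta))$ in every dimension, and this order of the exponent is optimal for small $\eta$ and $n\ge1/(6\eta)$.

### 1.1 Notation and Terminology

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. The $j$th coordinate vector is $e_j$, and $\otimes$ is the Kronecker product.

Fix $p\ge1$. For all $t\ge0$, the regressor $\phi_t\in\mathbb R^{p\times n}$ satisfies $\|\phi_t\|\le1$, and the measurement is
$$y_t=\phi_t\theta_{{\rm true},t}+v_t,$$
where $v_t$ is noise. An *estimator* computes $\theta_k\in\mathbb R^n$ from $(\phi_t,y_t)_{t<k}$. We take the initial estimate to be $\theta_0=0$, which amounts to a shift of coordinates.

**Definition 1.** The parameters **settle** on $\theta$ at step $s$ after a change of size $D$ if $\theta_{{\rm true},t}=\theta$ for all $t\ge s$, $\|\theta_{{\rm true},t}-\theta\|\le D$ for all $t<s$, and $\|\theta_0-\theta\|\le D$. The change is **one jump** if, in addition, $\theta_{{\rm true},t}=\theta_0$ for all $t<s$.

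**Definition 2.** An estimator is **$\eta$-retentive** if, for all regressors and all noise-free data that settle on $\theta$ at step $s$ after a change of size $D$,
$$\|\phi_i(\theta_k-\theta)\|\le\eta D\qquad\text{for all } s\le i<k. \tag{1}$$
It is **$\eta$-retentive for one jump** if (1) holds whenever the change is one jump.

The estimator is not told $s$ or $D$. Condition (1) asks nothing about regressors that have not been measured since the change. The estimator $\theta_k\equiv\theta_0$ is $1$-retentive, so only $\eta<1$ is of interest.

**Definition 3.** An estimator is **linear** if
$$\theta_k=\sum_{t=0}^{k-1}G_{k,t}\,y_t,$$
where the matrices $G_{k,t}\in\mathbb R^{n\times p}$ are arbitrary functions of $\phi_0,\dots,\phi_{k-1}$. Its **noise gain** and **impulse gain** are, respectively,
$$\Gamma\triangleq\sup\sum_{t<k}\|G_{k,t}\|,\qquad \gamma\triangleq\sup\max_{t<k}\|G_{k,t}\|,$$
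where the suprema are over all $k$ and all regressors.

Noise bounded by $\nu$ moves the estimate by at most $\Gamma\nu$, while $\gamma\le\Gamma$ measures the effect of a single noisy sample. Definition 3 places no limit on memory or computation. It includes exponential forgetting, SIFt-RLS, Kalman filters, sliding windows, and least squares on any stored data selected from the regressors.

## 2 Retention in Exponential Forgetting and SIFt-RLS

We begin with the guarantee that a windup-free algorithm would ideally preserve. Exponential forgetting with factor $\lambda\in(0,1)$ and positive-definite $R_0$ returns the minimizer $\theta_k$ of
$$J_k(x)\triangleq\lambda^kx^{\rm T}R_0x+\sum_{t<k}\lambda^{k-1-t}\|y_t-\phi_tx\|^2 .$$
Proposition 1 is an elementary consequence of this cost.

**Proposition 1.** *Let $R_0\preceq(1-\lambda)^{-1}I_n$, and let noise-free data settle on $\theta$ at step $s$ after a change of size $D$. Then, for all $s\le i<k$,*
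$$\|\phi_i(\theta_k-\theta)\|\le D\sqrt{\frac{\lambda^{\,i-s+1}}{1-\lambda}} .$$
*In particular, exponential forgetting is $\sqrt{\lambda/(1-\lambda)}$-retentive.*

**Proof.** Since $y_i=\phi_i\theta$,
$$\lambda^{k-1-i}\|\phi_i(\theta_k-\theta)\|^2\le J_k(\theta_k)\le J_k(\theta)\le D^2\Big(\frac{\lambda^k}{1-\lambda}+\sum_{t<s}\lambda^{k-1-t}\Big)=\frac{D^2\lambda^{k-s}}{1-\lambda}.\qquad\blacksquare$$

Next, Proposition 2 shows that SIFt-RLS loses this guarantee. The proof reduces SIFt-RLS to a gradient algorithm and then uses the slowly rotating regressors of [4].

**Proposition 2.** *Let $n=2$, $p=1$, and $\eta<1$. No tuning of SIFt-RLS is $\eta$-retentive for one jump.*

**Proof.** If the filtering threshold $\varepsilon$ of [15] exceeds one, then the estimate never changes. Otherwise, for unit regressors, the updates are
$$R_{k+1}=R_k-(1-\lambda)\frac{R_k\phi_k^{\rm T}\phi_kR_k}{\phi_kR_k\phi_k^{\rm T}}+\phi_k^{\rm T}\phi_k,\qquad \theta_{k+1}=\theta_k+R_{k+1}^{-1}\phi_k^{\rm T}(y_k-\phi_k\theta_k).$$
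Let $R_\star\triangleq(1-\lambda)^{-1}I_2$. If $e_1^{\rm T}$ is repeated, then the $(1,1)$ entry of $R_k$ tends to $(1-\lambda)^{-1}$, the off-diagonal entry tends to zero, and the $(2,2)$ entry is nonincreasing. Its limit is positive by Theorem 3 of [15], which bounds $\lambda_{\min}(R_k)$ away from zero. Starting from this diagonal limit, repeating $e_2^{\rm T}$ drives $R_k$ to $R_\star$.

The updates are continuous in $R_k$, so $R_s$ can be brought arbitrarily close to $R_\star$ before the jump, with $\theta_s=0$. It thus suffices to violate (1) strictly when $R_s=R_\star$.

In that case $R_k$ remains at $R_\star$, and each step multiplies $\theta_k-\theta$ by $I_2-(1-\lambda)\phi_k^{\rm T}\phi_k$. Let $\theta=-e_2$. For $j=0,\dots,N$, hold the regressor $[\cos\frac{j\pi}{2N}\ \ \sin\frac{j\pi}{2N}]$ for $h$ steps. As $h\to\infty$, the final error tends to $-\cos^N(\frac{\pi}{2N})e_1$. Since $\phi_s=e_1^{\rm T}$, (1) fails for large $N$ and $h$. $\blacksquare$

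## 3 The Price of Retention for Linear Estimators

Let $\Gamma_n(\eta)$ and $\gamma_n(\eta)$ be the infima of the noise gain and the impulse gain over all $\eta$-retentive linear estimators. Let $\gamma_n^{\rm J}(\eta)$ be the infimum of the impulse gain over all linear estimators that are $\eta$-retentive for one jump. Then
$$\gamma_n^{\rm J}(\eta)\le\gamma_n(\eta)\le\Gamma_n(\eta). \tag{2}$$
All bounds below hold for every $p$. The lower bounds use regressors with one nonzero row, and we display only that row.

### 3.1 Upper Bound

Given $\phi_0,\dots,\phi_{k-1}$ and $G=(G_0,\dots,G_{k-1})$, define
$$E_i(G)\triangleq\Big\|\phi_i\Big(I_n-\sum_{t<k}G_t\phi_t\Big)\Big\|+\sum_{t<i}\|\phi_iG_t\phi_t\|.$$
For a tuning parameter $u>0$, let $(G_{k,t})_{t<k}$ be the minimizer of least Frobenius norm of the convex, coercive function
$$\mathcal J(G)\triangleq\max_{i<k}E_i(G)+\delta\sum_{t<k}\|G_t\|,\qquad\delta\triangleq\frac1{u(e^u-1)}. \tag{3}$$
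Theorem 1 shows that the resulting estimator is retentive, with a noise gain that does not depend on time or on the regressors.

**Theorem 1.** *Let $n\ge1$ and $u>0$, and define*
$$\eta_u\triangleq\frac{n-1}{u}+\min\Big\{\frac1u,\ (2\sqrt\delta)^{1/n}\Big\}.$$
*Then the linear estimator defined by (3) is $\eta_u$-retentive and has noise gain at most $\eta_u/\delta$. In particular, for all $\eta>0$,*
$$\Gamma_n(\eta)\le n\,(e^{n/\eta}-1).$$

**Proof.** See Appendix B. $\blacksquare$

Designing linear estimators by convex duality is classical [3]. Here, the dual value is the trace of an $n\times n$ matrix that nearly intertwines with a strictly triangular one. The proof is a quantitative version of the fact that a trace-class Volterra operator has zero trace [7].

### 3.2 Lower Bounds

Theorem 2 shows that exponential growth of the gain is forced by a simple event, namely, a stable linear system approaching steady state. The vectors $z_t$ form the impulse response of a discrete Laguerre network, a standard regressor structure [22].

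**Theorem 2.** *Let $n\ge2$, let $z_t\in\mathbb R^{n-1}$ be given by Lemma A.2 with $a=1/2$, and, for all $t\ge0$, let*
$$\phi_t=\tfrac1{\sqrt2}\,[\,1\ \ z_t^{\rm T}\,]. \tag{4}$$
*If a linear estimator is $\eta$-retentive for one jump, then, on this regressor sequence,*
$$\|G_{k,k-1}\|\ge e^{k/5}\qquad\text{for all } 12n\le k\le\frac{n-1}{16\eta}. \tag{5}$$
*Consequently, for all $n\ge2$ and $0<\eta\le1/400$,*
$$e^{(n-1)/(84\eta)}\le\gamma_n^{\rm J}(\eta)\le\Gamma_n(\eta)\le ne^{n/\eta}. \tag{6}$$

**Proof.** See Appendix C. $\blacksquare$

The proof also shows that $\sum_{t<12n}\phi_t^{\rm T}\phi_t\succeq\frac16I_n$. Hence, repeating the first $k$ regressors periodically gives a persistently exciting sequence on which the bound (5) at step $k$ still holds.

Next, Theorem 3 shows that accepting a large error does not avoid exponential dependence on the dimension.

**Theorem 3.** *For every $\eta\in(0,1)$, there exist $c_\eta>0$ and $n_\eta$ such that, for all $n\ge n_\eta$,*
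$$\gamma_n^{\rm J}(\eta)\ge e^{c_\eta n}.$$

**Proof.** See Appendix D. $\blacksquare$

Thus, as $n\to\infty$, linear estimators with impulse gain $e^{o(n)}$ have worst-case retention error at least $1-o(1)$. In this sense, they do no better than an estimator that ignores the data.

### 3.3 The Exact Exponent

The constants in (6) are not optimized. Theorem 4 identifies the exact constant for small $\eta$.

**Theorem 4.** *For every $n\ge2$,*
$$\lim_{\eta\to0}\eta\ln\Gamma_n(\eta)=\lim_{\eta\to0}\eta\ln\gamma_n(\eta)=n-1. \tag{7}$$
*Moreover,*
$$\liminf_{\eta\to0}\ \eta\ln\gamma_n^{\rm J}(\eta)\ge\frac{n-1}2. \tag{8}$$

**Proof.** See Appendix E. $\blacksquare$

The worst-case standard deviation of the estimate along a unit direction, under white noise of unit covariance, lies between $\gamma$ and $\Gamma$. Hence, (7) gives the same exponent for impulsive, white, and bounded noise.

## 4 Covariance and Forgetting Rate of RLS

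This section considers algorithms of the form
$$P_{k+1}^{-1}=\bar R_k+\phi_k^{\rm T}W_k\phi_k,\qquad\theta_{k+1}=\theta_k+K_k(y_k-\phi_k\theta_k),\qquad K_k\triangleq P_{k+1}\phi_k^{\rm T}W_k, \tag{9}$$
where $P_0\succ0$, and where $\bar R_k\succ0$ and $0\preceq W_k\preceq I_p$ are arbitrary functions of the data up to step $k$.

Following [14], we call (9) **proper** if $\bar R_k\preceq P_k^{-1}$, that is, if forgetting never adds information. SIFt-RLS is proper, with $W_k$ the projector used in its filtering step.

We say that (9) has **continuous gain** if, for all regressors, $K_k$ is continuous in $(y_0,\dots,y_k)$ at zero. This is automatic when forgetting depends only on the regressors. It also allows forgetting that depends continuously on the prediction errors. Let $\bar P$ be the supremum of $\lambda_{\max}(P_k)$ over all $k$ and all data.

**Corollary 1.** *Let $n\ge2$, and let (9) be proper, have continuous gain, and be $\eta$-retentive for one jump. Then the following statements hold:*

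1. *$\bar P\ge\gamma_n^{\rm J}(\eta)^2$. In particular, $\bar P\ge e^{2c_\eta n}$ if $\eta<1$ and $n\ge n_\eta$.*
2. *For the regressors (4) and zero measurements, $\lambda_{\max}(P_k)\ge e^{2k/5}$ for all $k$ in the range (5).*
3. *If (9) is $\eta$-retentive, then $\bar P\ge\gamma_n(\eta)^2$, which is $\exp\big((2n-2+o(1))/\eta\big)$ for fixed $n$ as $\eta\to0$.*

*If properness is dropped, then statement 2 holds with $e^{k/5}$ in place of $e^{2k/5}$.*

**Proof.** Evaluate $K_k$, $P_k$, $\bar R_k$, and $W_k$ at zero measurements. With these gains, (9) defines a linear estimator $\theta_k^{\rm L}$. Continuity and induction on $k$ show that $\tau^{-1}\theta_k(\tau y)\to\theta_k^{\rm L}(y)$ as $\tau\downarrow0$. Scaling the parameters by $\tau$ scales both the measurements and $D$ by $\tau$. Hence, $\theta_k^{\rm L}$ inherits (1).

Let $G_{k,t}$ be the matrices of $\theta_k^{\rm L}$, and let $\Pi_k\triangleq\sum_{t<k}G_{k,t}G_{k,t}^{\rm T}$. We show that $\Pi_k\preceq P_k$. This holds for $k=0$. If it holds for $k$, then $\Pi_k\preceq\bar R_k^{-1}$ by properness. Since $I_n-K_k\phi_k=P_{k+1}\bar R_k$ and $W_k^2\preceq W_k$,
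$$\Pi_{k+1}=P_{k+1}\big(\bar R_k\Pi_k\bar R_k+\phi_k^{\rm T}W_k^2\phi_k\big)P_{k+1}\preceq P_{k+1}.$$
Therefore, $\|G_{k,t}\|^2\le\lambda_{\max}(P_k)$, and the three statements follow from Theorems 2–4. Without properness, we still have $\|G_{k,k-1}\|=\|K_{k-1}\|\le\lambda_{\max}(P_k)$. $\blacksquare$

Definition 2 asks for a regressor to be learned from one measurement. Corollary 2 shows that allowing a long time to learn it helps very little. For $h\ge1$, let $\eta(h)$ be the infimum of all $\eta$ such that (1) holds, for one jump, whenever $i-h+1\ge s$ and $\phi_{i-h+1}=\dots=\phi_i$. Under the assumption of Proposition 1, exponential forgetting has $\eta(h)\le\sqrt{\lambda^h/(1-\lambda)}$.

**Corollary 2.** *Let $n\ge2$. Consider either a linear estimator with $\gamma<\infty$, or a proper algorithm (9) with continuous gain and $\bar P<\infty$. Then*
$$\liminf_{h\to\infty}\ \eta(h)\ln h\ge\frac{n-1}2 .$$
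*Moreover, a linear estimator with $\Gamma<\infty$ satisfies $\inf_h\eta(h)>0$.*

**Proof.** By the proof of Corollary 1, it suffices to consider linear estimators. Feed each pair $(\phi_t,y_t)$ to the estimator $h$ times. This defines a linear estimator with matrices $\sum_{j<h}G_{hk,ht+j}$, which is $\eta$-retentive for one jump for every $\eta>\eta(h)$. Hence, $\gamma_n^{\rm J}(\eta)\le\min\{h\gamma,\Gamma\}$ for every such $\eta$. Both claims now follow from (8). $\blacksquare$

## 5 Nonlinear Estimators

The proof of Corollary 1 shows that a gain that depends continuously on the measurements cannot evade the lower bounds. Theorem 5 shows that a nonsmooth, scale-invariant estimator can. Its construction uses the longest window consistent with the data, an idea related to Lepskii's method [16]. Its lower bound uses the exponential ill-conditioning of triangular systems, as in [11].

**Theorem 5.** *The following statements hold:*

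1. *For all $n\ge1$ and every integer $N\ge1$, there exists an estimator with $\|\theta_k\|\le2^N\max_{t<k}\|y_t\|$ and the following property. If the parameters settle on $\theta$ at step $s$ after a change of size $D$, and $\|v_t\|\le\nu$ for all $t$, then*
$$\|\phi_i(\theta_k-\theta)\|\le\frac{5D}{N}+2^{N+2}\nu\qquad\text{for all } s\le i<k.$$
*The estimator does not use $s$, $D$, or $\nu$.*
2. *Let $0<\eta\le1/6$ and $n\ge N\triangleq\lfloor1/(6\eta)\rfloor$. For every estimator that is $\eta$-retentive for one jump, there exist data with $\max_{t<k}\|y_t\|=1$ and $\|\theta_k\|\ge2^{N-2}$.*

**Proof.** To prove statement 1, let $Y\triangleq\max_{t<k}\|y_t\|$. For $j=1,\dots,N$, let $s_j$ be the smallest $r\in\{0,\dots,k\}$ for which the set
$$\{x:\ \|x\|\le2^jY,\ \ \|y_t-\phi_tx\|\le Y/N\text{ for all } r\le t<k\}$$
is nonempty, and let $x_j$ be its element of least norm. Define $\theta_k\triangleq\frac1N\sum_jx_j$. Then $\|\theta_k\|\le\min\{2^N,2^{N+1}/N\}\,Y$. Note also that $Y\le2D+\nu$.

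First, suppose that $\nu\le Y/N$. If $2^jY\ge\|\theta\|$, then $s_j\le s$, and so $\|y_i-\phi_ix_j\|\le Y/N$. For the remaining $j$, we have $\|y_i-\phi_ix_j\|\le\frac32\,2^jY$, and these bounds sum to at most $3\|\theta\|\le3D$. Hence,
$$\|\phi_i(\theta_k-\theta)\|\le\frac{Y+3D}{N}+\nu\le\frac{5D}N+2\nu .$$
Next, suppose that $\nu>Y/N$. Then
$$\|\phi_i(\theta_k-\theta)\|\le\|\theta_k\|+Y+\nu\le(2^{N+1}+N+1)\nu\le2^{N+2}\nu.$$

To prove statement 2, let $\psi_1\triangleq e_1^{\rm T}$ and $\psi_j\triangleq(2e_{j-1}-e_j)^{\rm T}/\sqrt5$ for $2\le j\le N$. Present the regressors $\psi_N,\dots,\psi_1$ with measurements $0,\dots,0,1$. For every $j$, these data are produced by one jump, just before $\psi_j$, to the vector $\sum_{l\le j}2^{l-1}e_l$. This vector has norm at most $2^j/\sqrt3$.

Let $w_j\triangleq2^{1-j}e_j^{\rm T}\theta_N$. Then (1) gives $|w_1-1|\le\eta$ and $|w_j-w_{j-1}|\le2\sqrt{5/3}\,\eta\le3\eta$. Therefore, $w_N\ge1-3N\eta\ge\frac12$, and so $\|\theta_N\|\ge2^{N-2}$. $\blacksquare$

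## 6 Example

A two-parameter example shows where the exponential comes from. Let $\phi_t=\frac1{\sqrt2}[\,1\ \ 2^{-t}\,]$ for $t=0,\dots,N$. Each pair of consecutive measurements gives an estimate
$$b_t\triangleq\sqrt2\,2^{t+1}(y_t-y_{t+1})$$
of the second parameter. If one pair is used, then a jump between its two measurements can cause a prediction error of the order of the jump.

Since the jump time is unknown, this risk must be spread over many pairs. Let $b\triangleq\frac1N\sum_{t<N}b_t$, and choose the first parameter to fit $y_N$. For one jump to $\theta=[\theta^1\ \theta^2]^{\rm T}$ at step $1\le s\le N$,
$$b-\theta^2=-\frac{2^s\theta^1+(s+1)\theta^2}{N}.$$
For $s\le i\le N$, the prediction error on $\phi_i$ is thus
$$\tfrac1{\sqrt2}(2^{-i}-2^{-N})\,|b-\theta^2|\le\|\theta\|/N .$$
However, the weight of $y_N$ in $b$ has magnitude $\sqrt2\,2^N/N$. Each further pair reduces the error only slightly, while it nearly doubles the gain. By (8), no linear estimator avoids this exponential dependence on the reciprocal of the error.

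## 7 Conclusion

This work determines the worst-case cost of learning what is measured after a parameter change and keeping it. For linear estimators with regressors of norm at most one, the least noise gain is $\exp((n-1+o(1))/\eta)$ for fixed $n\ge2$ as $\eta\to0$, and it is exponential in $n$ for each fixed $\eta<1$. Hence, the loss of retention in SIFt-RLS cannot be repaired by another proper forgetting rule with continuous gain and a dimension-independent covariance bound.

Several questions remain. For one jump, (7) and (8) determine the exponent only within a factor of two. The constant $c_\eta$ obtained in Theorem 3 is very small when $\eta$ is near one. The estimators of Theorems 1 and 5 use all past data, and we do not know whether a recursion of the form (9) attains (7). Theorem 5 suggests that nonsmooth, measurement-driven forgetting is a useful direction for design when $n$ is large.

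## A Useful Lemmas

**Lemma A.1 (minimax theorem).** *Let $\mathcal X$ be a finite-dimensional real vector space, let $\mathcal Z$ be a nonempty compact convex subset of another, and let $\mathcal L$ be affine in each argument. Then*
$$\inf_{x\in\mathcal X}\max_{z\in\mathcal Z}\mathcal L(x,z)=\max_{z\in\mathcal Z}\inf_{x\in\mathcal X}\mathcal L(x,z).$$

**Proof.** This is a special case of Sion's extension [21] of [17]. $\blacksquare$

**Lemma A.2 (Laguerre sequences).** *Let $m\ge1$ and $0<|a|<1$. There exist $z_0\in\mathbb R^m$ and a lower-triangular $F\in\mathbb R^{m\times m}$, with all diagonal entries equal to $a$, such that $z_t\triangleq F^tz_0$ has the following properties:*

1. *$\sum_{t\ge0}z_tz_t^{\rm T}=I_m$, and $z_0,\dots,z_{m-1}$ are linearly independent.*
2. *$\|F\|\le1$, and $\|z_t\|\le\|F^t\|\le1$ for all $t\ge0$.*
3. *For all $\rho\in(|a|,1)$ and $t\ge0$, $\ \|F^t\|\le\big(\frac{1+|a|}{\rho-|a|}\big)^m\rho^t$.*

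**Proof.** Let $F_0$ be the lower-triangular Jordan block with eigenvalue $a$. The pair $(F_0,e_1)$ is controllable, so $\sum_tF_0^te_1(F_0^te_1)^{\rm T}=QQ^{\rm T}$ for a nonsingular lower-triangular $Q$. Let $F\triangleq Q^{-1}F_0Q$ and $z_0\triangleq Q^{-1}e_1$. Property 1 follows. It implies $FF^{\rm T}+z_0z_0^{\rm T}=I_m$, which gives property 2.

Next, $(F-aI_m)^m=0$ and $\|F-aI_m\|\le1+|a|$. With $K\triangleq\frac{1+|a|}{\rho-|a|}\ge1$, the binomial theorem gives
$$\|F^t\|\le\sum_{j\le\min\{t,m-1\}}\binom tj|a|^{t-j}(\rho-|a|)^jK^j\le K^m\rho^t.\qquad\blacksquare$$

The next lemma is used in all three lower bounds. Fix a linear estimator and $k$ regressors with one nonzero row. Let $g_t\in\mathbb R^n$ be the corresponding column of $G_{k,t}$, so that $\|g_t\|\le\gamma$. For $0\le s\le k$, define
$$M_s\triangleq I_n-\sum_{t=s}^{k-1}g_t\phi_t .$$

**Lemma A.3.** *For every $B\in\mathbb R^{n\times n}$,*
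$$\operatorname{tr}B=\operatorname{tr}(BM_0)+\sum_{t<k}\phi_tBg_t. \tag{A.1}$$
*If the estimator is $\eta$-retentive for one jump, then*
$$\|\phi_iM_s\|\le\eta\qquad\text{for all } s\le i<k. \tag{A.2}$$
*If it is $\eta$-retentive, then, in addition,*
$$\sum_{t<i}|\phi_ig_t|\,\|\phi_t\|\le\eta\qquad\text{for all } i<k. \tag{A.3}$$

**Proof.** Identity (A.1) follows from $I_n=M_0+\sum_tg_t\phi_t$. One jump to $\theta$ at step $s$ gives $\theta_k-\theta=-M_s\theta$, which implies (A.2). For (A.3), let $s=i$ and $\theta=0$. For each $t<i$, choose $\|\theta_{{\rm true},t}\|\le1$ such that $y_t=\operatorname{sign}(\phi_ig_t)\|\phi_t\|$. $\blacksquare$

The last lemma rests on the same logarithmic divergence as the unboundedness of triangular truncation [13].

**Lemma A.4.** *For every $L_0>0$, there exist $q\ge1$, $L\ge L_0$, unit vectors $\xi_1,\dots,\xi_q\in\mathbb R^q$, and $H\in\{0,1\}^{q\times q}$ with the following properties. The ones in each row of $H$ form at most two intervals, and, with $\Sigma\triangleq\frac1q\sum_j\xi_j\xi_j^{\rm T}$,*
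$$\Sigma\xi_j=\frac1{Lq}\sum_{l=1}^qH_{lj}\xi_l\qquad\text{for all } j.$$

**Proof.** Let $q=4h+2$. Let $H_{lj}=1$ if and only if the distance between $l$ and $j$ modulo $q$ is at most $h$. Then $H$ is symmetric and circulant. Its eigenvalues are $q/2$ and $\sin(\pi r/2)/\sin(\pi r/q)$ for $r=1,\dots,q-1$. If $r\equiv1\pmod4$, then the corresponding eigenvalue is at least $q/(\pi r)$.

Let $H_+$ be the positive spectral part of $H$, and let $L\triangleq\operatorname{tr}(H_+)/q$. By divergence of the harmonic series, $L\ge L_0$ for large $h$. Since $H_+$ is a polynomial in $H$, it is circulant, and its diagonal entries all equal $L$. Hence, the columns $\xi_j$ of $\Xi\triangleq(H_+/L)^{1/2}$ are unit vectors. Finally, $Lq\Sigma=H_+$ and $\Xi H=H_+\Xi$. $\blacksquare$

## B Proof of Theorem 1

Fix $k$ and the regressors. If noise-free data settle on $\theta$ at step $s$, then
$$\theta_k-\theta=-\Big(I_n-\sum_{t<k}G_t\phi_t\Big)\theta+\sum_{t<s}G_t\phi_t(\theta_{{\rm true},t}-\theta).$$
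Hence, $\|\phi_i(\theta_k-\theta)\|\le E_i(G)D$ for all $s\le i<k$. It thus suffices to show that $\min\mathcal J\le\eta_u$.

**Duality.** Let $\mathcal Z$ be the set of all tuples consisting of a probability vector $(w_i)_{i<k}$, matrices $Z_i,Z_{it}\in\mathbb R^{p\times n}$ (with $t<i<k$), and matrices $Y_t\in\mathbb R^{n\times p}$, such that
$$\|Z_i\|_*\le w_i,\qquad\|Z_{it}\|_*\le w_i,\qquad\|Y_t\|_*\le\delta.$$
This set is compact and convex. The nuclear norm is dual to the spectral norm [9], so $\mathcal J(G)$ is the maximum over $\mathcal Z$ of
$$\sum_i\operatorname{tr}\Big(Z_i^{\rm T}\phi_i\Big(I_n-\sum_tG_t\phi_t\Big)\Big)+\sum_{t<i}\operatorname{tr}(Z_{it}^{\rm T}\phi_iG_t\phi_t)+\sum_t\operatorname{tr}(Y_t^{\rm T}G_t).$$
By Lemma A.1, there is a point of $\mathcal Z$ at which the infimum of this expression over $G$ equals $\min\mathcal J$. An affine function with finite infimum is constant. Therefore, with $\Omega\triangleq\sum_iZ_i^{\rm T}\phi_i\in\mathbb R^{n\times n}$, we have $\min\mathcal J=\operatorname{tr}\Omega$ and
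$$\phi_t\Omega=\sum_{i>t}\phi_tZ_{it}^{\rm T}\phi_i+Y_t^{\rm T}\qquad\text{for all } t<k. \tag{B.1}$$

**Claim 1.** *Every eigenvalue $\mu$ of $\Omega$ satisfies $|\mu|\le1/u$.*

**Proof of Claim 1.** Let $\mu\ne0$, and let $x\in\mathbb C^n$ be a unit eigenvector. Define $f_t\triangleq\|\phi_tx\|$ and $S_t\triangleq\delta+\sum_{i\ge t}w_if_i$. Multiplying (B.1) by $x$ gives $|\mu|f_t\le S_{t+1}$. Hence, $S_t\le(1+w_t/|\mu|)S_{t+1}$. Since $S_k=\delta$ and $\sum_tw_t=1$, it follows that $S_0\le\delta e^{1/|\mu|}$.

On the other hand, $|\mu|=\|\Omega x\|\le\sum_iw_if_i=S_0-\delta$. Thus,
$$\frac1{|\mu|}\big(e^{1/|\mu|}-1\big)\ge\frac1\delta=u(e^u-1),$$
and so $1/|\mu|\ge u$. $\square$

**Claim 2.** *Some eigenvalue $\mu$ of $\Omega$ satisfies $|\mu|\le(2\sqrt\delta)^{1/n}$.*

**Proof of Claim 2.** If $\|\phi_t\|<\sqrt\delta$ for all $t$, then $\|\Omega\|\le\sqrt\delta$. Otherwise, let $t$ be the largest index with $\|\phi_t\|\ge\sqrt\delta$. Then (B.1) gives
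$$\|\phi_t\Omega\|\le\sqrt\delta\,\|\phi_t\|+\delta\le2\sqrt\delta\,\|\phi_t\|.$$
In both cases, the smallest singular value of $\Omega$ is at most $2\sqrt\delta$. Since $\|\Omega\|\le1$, it follows that $|\det\Omega|\le2\sqrt\delta$. $\square$

Summing the eigenvalues gives $\min\mathcal J=\operatorname{tr}\Omega\le\eta_u$. Finally, for $u=n/\eta$, we have $\eta_u\le\eta$ and $\eta/\delta=n(e^{n/\eta}-1)$. $\blacksquare$

## C Proof of Theorem 2

Let $m\triangleq n-1$, and let $k$ be in the range (5). Lemma A.2 with $\rho=2/3$ gives
$$\|z_t\|\le\|F^t\|\le9^m(2/3)^t. \tag{C.1}$$

**Claim.** $\sum_{t<12n}\phi_t^{\rm T}\phi_t\succeq\frac16I_n$.

**Proof of Claim.** Let $Q\triangleq(F^{6n})^{\rm T}$, so that $\|Q\|\le1/9$ by (C.1). Let $Z$ be the matrix with rows $z_0^{\rm T},\dots,z_{6n-1}^{\rm T}$. Then $Z^{\rm T}Z=I_m-Q^{\rm T}Q$, so the singular values of $Z$ lie in $[0.99,1]$.

For $x=[\alpha\ \ w^{\rm T}]^{\rm T}$, define $r_1\triangleq\alpha\mathbf 1+Zw$ and $r_2\triangleq\alpha\mathbf 1+ZQw$, where $\mathbf 1$ is the vector of $6n$ ones. Then
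$$\sigma^2\triangleq\sum_{t<12n}(\phi_tx)^2=\tfrac12(\|r_1\|^2+\|r_2\|^2).$$
Since $0.88\|w\|\le\|r_1-r_2\|\le2\sigma$, we have $\|w\|\le2.3\sigma$. Moreover, $\sqrt{6n}\,|\alpha|\le\|r_2\|+\|w\|/9\le1.7\sigma$, so $|\alpha|\le\sigma/2$. Hence, $\|x\|^2\le6\sigma^2$. $\square$

Applying the Claim to the columns of $M_0$ and using (A.2) gives $\|M_0\|_{\rm F}^2\le72n\eta^2$. Let $B\triangleq\operatorname{diag}(1,F^{\rm T})$. Then $\phi_tB=\phi_{t+1}$, $\operatorname{tr}B=1+m/2$, and
$$|\operatorname{tr}(BM_0)|\le\sqrt n\,\|M_0\|_{\rm F}\le\sqrt{72}\,n\eta\le k\eta. \tag{C.2}$$

Next, let $x_s\triangleq M_se_1$. Then $x_k=e_1$ and $g_t=\sqrt2(x_{t+1}-x_t)$. Summation by parts gives
$$\sum_{t<k}\phi_{t+1}g_t=1-\sqrt2\,\phi_1x_0+\sqrt2\sum_{s=1}^{k-2}(\phi_s-\phi_{s+1})x_s-(\phi_{k-1}-\phi_k)g_{k-1}. \tag{C.3}$$
Here we used $\sqrt2\,\phi_ke_1=1$, $x_{k-1}=e_1-g_{k-1}/\sqrt2$, and $(\phi_{k-1}-\phi_k)e_1=0$.

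By (A.2), the second and third terms on the right of (C.3) have total magnitude at most $2\sqrt2\,k\eta$. By (C.1), $\|\phi_{k-1}-\phi_k\|\le2\cdot9^m(2/3)^k$. Substituting (C.2) and (C.3) into (A.1) yields
$$\frac m2\le4k\eta+2\cdot9^m(2/3)^k\|g_{k-1}\|.$$
Since $4k\eta\le m/4$ and $n\le k/12$,
$$\|g_{k-1}\|\ge\frac m8\,9^{-m}(3/2)^k\ge9^{-n}(3/2)^k\ge\big(9^{-1/12}\cdot\tfrac32\big)^k\ge e^{k/5},$$
which proves (5).

If $\eta\le1/400$, then $k\triangleq\lfloor m/(16\eta)\rfloor$ satisfies $k\ge12n\ge24$. Hence, $k\ge\frac{24}{25}\cdot\frac m{16\eta}$, and so $k/5\ge m/(84\eta)$. Together with (2) and Theorem 1, this proves (6). $\blacksquare$

## D Proof of Theorem 3

**Constants.** All constants chosen here depend only on $\eta$. Choose $a\in(\eta,1)$. Then choose $c\in(0,1)$ so small that, with $\bar c\triangleq\sqrt{1-c^2}$,
$$\hat\eta\triangleq(1+c)\eta/\bar c<a.$$
Let $\tau\triangleq(a-\hat\eta)/4$. By Lemma A.2, there is an integer $K\ge1$ such that $\|F^{Km}\|\le e^{-m}$ for every $m\ge1$. Let $\kappa\triangleq\tau/K$, and apply Lemma A.4 with $L_0=4K/(c\kappa\tau)$.

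**Regressors.** First suppose that $n=1+qm$, and let $N\triangleq Km$. For $b\ge0$ and $1\le j\le q$, define
$$d_b\triangleq\max\{\|z_b\|,\kappa\}\le1,\qquad u_{b,j}\triangleq[\,0\ \ (\xi_j\otimes z_b)^{\rm T}\,],\qquad\psi_{b,j}\triangleq\frac{\bar c}{d_b}\,u_{b,j}.$$
For $b<N$, let the regressor at step $qb+j-1$ be $\phi_{b,j}\triangleq ce_1^{\rm T}+\psi_{b,j}$, which has norm at most one. Write $g_{b,j}$ for the corresponding $g_t$. Let the regressor at step $qN$ be $e_1^{\rm T}$, and let $k\triangleq qN+1$.

Applying (A.2) to $\phi_{b,j}$ and to the last regressor gives
$$\|\psi_{b,j}M_s\|\le(1+c)\eta=\bar c\,\hat\eta\le1\qquad\text{for all } b<N,\ s\le qb+j-1. \tag{D.1}$$
For $s\le s'\le qN$, we have $c\sum_{t=s}^{s'-1}g_t=(M_{s'}-M_s)e_1$. Hence,
$$\Big|\sum_{t=s}^{s'-1}\psi_{b,j}\,g_t\Big|\le\frac2c\qquad\text{for all } b<N,\ s\le s'\le qb. \tag{D.2}$$
Let $B\triangleq\operatorname{diag}(0,\Sigma\otimes F^{\rm T})$. Since $\operatorname{tr}\Sigma=1$, we have $\operatorname{tr}B=am$. We now bound the two terms on the right of (A.1).

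**Claim 1.** $\sum_{t<k}\phi_tBg_t\le\tau m+q\gamma e^{-m}/\kappa$.

**Proof of Claim 1.** The last regressor contributes zero. By Lemma A.4,
$$\phi_{b,j}B=\frac{\bar c}{d_b}\,[\,0\ \ (\Sigma\xi_j\otimes z_{b+1})^{\rm T}\,]=\frac{d_{b+1}}{d_bLq}\sum_{l}H_{lj}\,\psi_{b+1,l}.$$
Let $b\le N-2$. The ones in each row of $H$ form at most two intervals, so (D.2) gives
$$\Big|\sum_j\phi_{b,j}Bg_{b,j}\Big|\le\frac1{\kappa Lq}\sum_l\Big|\sum_jH_{lj}\,\psi_{b+1,l}\,g_{b,j}\Big|\le\frac4{c\kappa L}\le\frac\tau K .$$
These values of $b$ contribute at most $\tau m$ in total. For $b=N-1$, each of the $q$ terms has magnitude at most $\gamma\|z_N\|/\kappa\le\gamma e^{-m}/\kappa$. $\square$

**Claim 2.** $\operatorname{tr}(BM_0)\le(\hat\eta+\tau)m+(1+k\gamma)me^{-2m}$.

**Proof of Claim 2.** Let $w_{b,j}\triangleq[\,0\ \ (\xi_j\otimes F^{\rm T}z_b)^{\rm T}\,]^{\rm T}$, so that $\|w_{b,j}\|\le\|z_b\|$. By Lemma A.2, $B=\frac1q\sum_{b\ge0}\sum_jw_{b,j}u_{b,j}$. Therefore,
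$$\operatorname{tr}(BM_0)=\frac1q\sum_{b\ge0}\sum_ju_{b,j}M_0w_{b,j}.$$
For $b<N$, (D.1) gives $\|u_{b,j}M_0\|\le\hat\eta d_b$. These terms contribute at most
$$\hat\eta\sum_{b<N}d_b\|z_b\|\le\hat\eta\sum_{b<N}(\|z_b\|^2+\kappa)\le(\hat\eta+\tau)m.$$
The remaining terms contribute at most
$$\|M_0\|\sum_{b\ge N}\|z_b\|^2=\|M_0\|\,\|F^N\|_{\rm F}^2\le(1+k\gamma)me^{-2m}.\qquad\square$$

Since $a=\hat\eta+4\tau$, (A.1) and the two claims imply that
$$2\tau m\le q\gamma e^{-m}/\kappa+\big(1+(qKm+1)\gamma\big)me^{-2m}.$$
If $\gamma\le e^{m/2}$, then the right side tends to zero as $m\to\infty$. Hence, $\gamma>e^{m/2}$ for all $m$ above a threshold that depends only on $\eta$.

For general $n$, let $m\triangleq\lfloor(n-1)/q\rfloor$. Padding the regressors with zeros and discarding the unused entries of the estimate gives a linear estimator in dimension $1+qm$. It is $\eta$-retentive for one jump and has no larger impulse gain. Since $m\ge n/(2q)$ for large $n$, the theorem holds with $c_\eta=1/(4q)$. $\blacksquare$

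## E Proof of Theorem 4

Let $m\triangleq n-1$.

**Upper bound.** Fix $\tau>0$, and apply Theorem 1 with $u=(m+\tau)/\eta$. Since $\delta$ is exponentially small in $u$, we have $(2\sqrt\delta)^{1/n}\le\tau/u$ for all small $\eta$. Then $\eta_u\le\eta$, and so $\Gamma_n(\eta)\le\eta/\delta\le(m+\tau)e^u$. Since $\tau$ is arbitrary,
$$\limsup_{\eta\to0}\eta\ln\Gamma_n(\eta)\le m. \tag{E.1}$$

**Lower bounds.** Fix $c\in(0,1)$ and $0<|a|<\rho<1$, and take $F$ and $z_t$ from Lemma A.2. Below, $C$ denotes positive constants that depend only on $m$, $a$, $\rho$, and $c$.

For $t\ge0$, let $\psi_t\triangleq\sqrt{1-c^2}\,[\,0\ \ z_t^{\rm T}\,]$. For an integer $N\ge m$, use the regressors
$$\phi_t=ce_1^{\rm T}+\psi_t\quad(t<N),\qquad\phi_N=e_1^{\rm T},$$
and let $k\triangleq N+1$. Note that $c\le\|\phi_t\|\le1$. The rows $\phi_0,\dots,\phi_{m-1},e_1^{\rm T}$ form a basis that does not depend on $N$, so (A.2) gives $\|M_0\|\le C\eta$.

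Let $\sigma\triangleq\operatorname{sign}(a)$, and define
$$B\triangleq\operatorname{diag}\Big(0,\ \sum_{r\ge1}(\sigma F^{\rm T})^r\Big),\qquad\beta\triangleq\operatorname{tr}B=\frac{m|a|}{1-|a|}.$$
Then $\phi_NB=0$, and $\phi_tB=\sum_{i>t}\sigma^{i-t}\psi_i$ for $t<N$. Lemma A.2, applied with a rate between $|a|$ and $\rho$, gives $N\sum_{i\ge N}\|\psi_i\|\le C\rho^N$. Hence, (A.1) implies that
$$\beta\le C\eta+|S|+C\rho^N\gamma,\qquad S\triangleq\sum_{t<i<N}\sigma^{i-t}\psi_ig_t. \tag{E.2}$$

*Case 1: the estimator is $\eta$-retentive.* Take $a<0$. Substituting $\psi_i=\phi_i-c\phi_N$ gives
$$S=\sum_{t<i<N}(-1)^{i-t}\phi_ig_t-c\sum_{t<N}\Big(\sum_{i=t+1}^{N-1}(-1)^{i-t}\Big)\phi_Ng_t .$$
The inner alternating sum equals $0$ or $-1$. By (A.3), $\sum_{t<i}|\phi_ig_t|\le\eta/c$ for every $i\le N$. Therefore, $|S|\le N\eta/c+\eta$.

*Case 2: the estimator is $\eta$-retentive for one jump.* Take $a>0$. Then
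$$S=\frac1c\sum_{i<N}\psi_i(M_i-M_0)e_1 .$$
By (A.2), $\|\psi_iM_i\|\le\|\phi_iM_i\|+c\|\phi_NM_i\|\le2\eta$. Moreover, $\sum_i\|\psi_i\|\,\|M_0\|\le C\eta$. Therefore, $|S|\le2N\eta/c+C\eta$.

In Case $j\in\{1,2\}$, (E.2) thus becomes
$$\beta\le jN\eta/c+C\eta+C\rho^N\gamma.$$
Let $N\triangleq\lfloor c^2\beta/(j\eta)\rfloor$, which is at least $m$ for small $\eta$. Then $(1-c)\beta-C\eta\le C\rho^N\gamma$. The constants do not depend on the estimator, so this inequality also holds with $\gamma$ replaced by $\gamma_n(\eta)$ in Case 1 and by $\gamma_n^{\rm J}(\eta)$ in Case 2. For these infima,
$$\liminf_{\eta\to0}\ \eta\ln\gamma\ \ge\ \frac mj\cdot\frac{c^2|a|\ln(1/\rho)}{1-|a|}.$$
Let $\rho\downarrow|a|$, then $c\uparrow1$, and then $|a|\uparrow1$. The right side tends to $m/j$. Case 2 gives (8). Case 1, together with (2) and (E.1), gives (7). $\blacksquare$
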